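# A Smooth Convex Problem on Which No Momentum Step-sizes Make the Krasnosel'skiĭ–Mann Iteration Converge Strongly to the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Li, Lin and Han proved weak convergence of a Two-step Krasnosel'skiĭ–Mann (KM) Algorithm (TKMA), whose momentum approximates the value minimizing the distance to a fixed point. We show that the exact value does not give strong convergence, and that no other momentum rule for the KM iteration does. For any $\alpha,\varepsilon\in(0,1)$, we construct a convex function $f$ on $\ell^2$ with Lipschitz gradient and unique minimizer $0$ such that $T=\mathcal I-\nabla f$ is $\alpha$-averaged nonexpansive and every KM sequence of $T$ satisfies $\|x^k\|\ge(1-\varepsilon)\|x^0_+\|$. Here $x^0_+$ is the positive part of the starting point, so the bound is positive on an open dense set. The momentum step-sizes may be unbounded, negative, or chosen with knowledge of the solution. The same bound holds for two-step schemes with arbitrary nonnegative weights on the two Picard increments, including TKMA. Both results allow additional inertial terms with nonnegative coefficients. A similar bound holds for any bounded number of nonnegatively weighted increments, whereas an unbounded number always permits strong convergence with suitable weights.

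**Key words.** Krasnosel'skiĭ–Mann iteration, adaptive momentum, strong convergence, convex optimization, counterexample

**AMS subject classifications.** 47H09, 47J26, 65K05, 90C25

## 1. Introduction

Many methods of convex optimization compute a fixed point of an operator $T$ on a real Hilbert space $\mathcal H$. Typically $T$ is $\alpha$-averaged nonexpansive, that is, $T=(1-\alpha)\mathcal I+\alpha\mathcal N$ with $\alpha\in(0,1)$ and $\mathcal N$ nonexpansive. If the fixed-point set $\operatorname{Fix}(T)$ is nonempty, the Picard iterates $T^kx^0$ converge weakly to one of its points [2, Chapter 5]. The Krasnosel'skiĭ–Mann (KM) iteration moves along the line through $x^k$ and $Tx^k$:

$$
x^{k+1}=T_{\theta_k}x^k,\qquad T_\theta:=T+\theta(T-\mathcal I). \tag{1.1}
$$

He, Li, Lin and Han [10] call $\theta_k$ the momentum step-size. They observed that the point of this line nearest to $\hat x\in\operatorname{Fix}(T)$ corresponds to

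$$
\theta_k^*=\frac{-\langle Tx^k-x^k,\,Tx^k-\hat x\rangle}{\|Tx^k-x^k\|^2}. \tag{1.2}
$$

Substituting $T^2x^k$ for the unknown $\hat x$ led them to the Two-step KM Algorithm (TKMA)

$$
x^{k+1}=(1-t)T^2x^k+t\,T_{\theta_k}x^k,\qquad 
\theta_k=\frac{-\langle Tx^k-x^k,\,Tx^k-T^2x^k\rangle}{\|Tx^k-x^k\|^2}. \tag{1.3}
$$

They proved that TKMA converges weakly for all $t\in(0,1)$ when $\alpha\le1/2$, and for a smaller range of $t$ otherwise [10, Theorem 4.4]. The momentum is designed to reduce $\|x^k-\hat x\|$, but weak convergence does not imply that this distance tends to zero. This raises the question of whether a better approximation of (1.2), the exact value, or some other momentum rule would give strong convergence.

Failure of strong convergence is known for several specific iterations. Genel and Lindenstrauss [8] gave an example for the Picard iteration of a firmly nonexpansive operator. Baillon [1] gave one for the subgradient flow, which Güler [9] carried over to the proximal point algorithm. Hundal [11] treated alternating projections, and further consequences appear in [3]. Recently, Bauschke and Tung found simpler constructions that also cover Cesàro means [4, 5] and gradient descent with a constant step [5]. The preprint [7] treats FISTA and Nesterov's method. In a different direction, Bolte and Pauwels [6] showed that gradient descent with exact line search may fail to converge even in the plane.

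To our knowledge, no example has been shown to withstand all real step-sizes in (1.1). One long step can leave the neighborhood of any prescribed orbit, so such an example requires control of $T$ far from that orbit.

In this work, we obtain this control on the whole space and apply it to two families of schemes. The first is the KM iteration with inertial terms,

$$
x^{k+1}=T_{\theta_k}x^k+\sum_{l<k}\beta_{k,l}(x^k-x^l),\qquad \theta_k\in\mathbb R,\quad \beta_{k,l}\ge0. \tag{1.4}
$$

The second uses $m\ge2$ Picard increments per iteration,

$$
x^{k+1}=x^k+\sum_{i=0}^{m-1}\omega_{k,i}\,(T^{i+1}x^k-T^ix^k)+\sum_{l<k}\beta_{k,l}(x^k-x^l),\qquad \omega_{k,i},\ \beta_{k,l}\ge0. \tag{1.5}
$$

The parameters need not be bounded. They may depend in any way on the operator, the iterates and the solution. Our contributions are as follows.

- (i) We construct one averaged operator $T=\mathcal I-\nabla f$ on $\ell^2$, with $f$ convex and $\operatorname{Fix}(T)=\{0\}$, for which every sequence (1.4) satisfies $\|x^k\|\ge(1-\varepsilon)\|x^0_+\|$ (Theorem 4.3). This covers gradient descent with any real step-sizes, and also the heavy-ball and Nesterov methods started at rest with nonnegative inertia.
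- (ii) For the same operator, every sequence (1.5) satisfies this bound when $m=2$, and a corresponding bound for each fixed $m$ (Theorem 4.5). In particular, from an open dense set of starting points, TKMA converges weakly but not strongly, even if it is given the exact momentum (1.2).
- (iii) We show that neither the condition $\beta_{k,l}\ge0$ nor the boundedness of the number of increments can be removed, whatever averaged operator is used.

We make no such claim for (1.5) with weights $\omega_{k,i}$ of both signs. Such weights defeat our operator, and we do not know whether another operator withstands them.

Like the examples of Baillon and Hundal, ours rotates mass from each coordinate into the next. Building $f$ from functions of two consecutive coordinates is Baillon's idea. The new ingredient is a second convex function, close to $\|x_+\|$, that has at every point a subgradient exactly orthogonal to $\nabla f$. No step along $\nabla f$, of either sign or any length, can decrease it.

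Section 2 introduces the planar building block, and Section 3 constructs the operator. Section 4 proves the lower bounds. Section 5 gives applications and examines the assumptions, and Section 6 concludes.

## 2. Two planar functions with orthogonal gradients

In this section, we study the support functions of two logarithmic spirals. For $\phi\in(0,\pi/4)$ and $s\in[0,\pi/2]$, let

$$
p_\phi(s):=\mathrm e^{-s\cot\phi}(\sin s,-\cos s),\qquad 
q_\phi(s):=\mathrm e^{(s-\pi/2)\tan\phi}(\cos s,\sin s).
$$

These two vectors are orthogonal and have norm at most $1$. For $z\in\mathbb R^2$, define

$$
F_\phi(z):=\max\Big\{0,\ \max_{s\in[0,\pi/2]}\langle p_\phi(s),z\rangle\Big\},\qquad 
G_\phi(z):=\max_{s\in[0,\pi/2]}\langle q_\phi(s),z\rangle .
$$

For $z=(a,b)\ne0$ with $a\ge0$, let $\arg z\in[-\pi/2,\pi/2]$ be its polar angle, and set

$$
s_\phi(z):=\min\big\{\pi/2,\ \max\{0,\ \arg z+\phi\}\big\}. \tag{2.1}
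$$

We put $s_\phi(0):=0$ and write $b_+:=\max\{b,0\}$. The spirals are chosen so that the two maxima are attained at the same parameter.

**Lemma 2.1.** *Let $\phi\in(0,\pi/4)$ and $z=(a,b)\in\mathbb R^2$.*

- *(i) If $a\ge0$ and $z\ne0$, then $s_\phi(z)$ is the unique maximizer on $[0,\pi/2]$ of both $\langle p_\phi(\cdot),z\rangle$ and $\langle q_\phi(\cdot),z\rangle$.*
- *(ii) $\max\{-b,\ \mathrm e^{-(\pi/2)\cot\phi}a\}\le F_\phi(z)\le\|z\|$.*
- *(iii) If $F_\phi(z)>0$, then $\langle p_\phi(\cdot),z\rangle$ has a unique maximizer $s$. If $s=0$, then $F_\phi(z)=-b$. If $s>0$, then $F_\phi(z)\le2a$.*
- *(iv) If $a\ge0$, then $\mathrm e^{-(\pi/2)\tan\phi}\|(a,b_+)\|\le G_\phi(z)\le\|(a,b_+)\|$.*

*Proof.* For (i), let $r=\|z\|$ and $\psi=\arg z$. Then

$$
\langle p_\phi(s),z\rangle=r\,\mathrm e^{-s\cot\phi}\sin(s-\psi),\qquad 
\langle q_\phi(s),z\rangle=r\,\mathrm e^{(s-\pi/2)\tan\phi}\cos(s-\psi).
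$$

The derivatives with respect to $s$ are

$$
\frac{r\,\mathrm e^{-s\cot\phi}}{\sin\phi}\sin(\psi+\phi-s)\qquad\text{and}\qquad
\frac{r\,\mathrm e^{(s-\pi/2)\tan\phi}}{\cos\phi}\sin(\psi+\phi-s).
$$

Since $|\psi+\phi-s|<\pi$, both have the sign of $\psi+\phi-s$. This proves (i).

Item (ii) follows by taking $s=0$ and $s=\pi/2$, and from $\|p_\phi(s)\|\le1$.

For (iii), suppose first that $a\le0$. Then $F_\phi(z)>0$ forces $b<0$. For $s>0$ we have $\langle p_\phi(s),z\rangle<-b=\langle p_\phi(0),z\rangle$, so $0$ is the unique maximizer. If $a>0$, uniqueness follows from (i). A positive maximizer $s$ then requires $\arg z>-\phi>-\pi/4$. Hence $-b<a$ and $F_\phi(z)\le a\sin s+a\cos s\le2a$.

The upper bound in (iv) holds because $q_\phi(s)$ has nonnegative entries and norm at most $1$. For the lower bound, take $s=\arg z$ if $b>0$ and $s=0$ otherwise. ∎

The next lemma will give the smoothness of our objective function. Every point of the quadrant $C:=[0,\infty)\times(-\infty,0]$ can be written as $\lambda p_\phi(s)$ with $s\in[0,\pi/2]$ and a unique $\lambda\ge0$. Define $\gamma_\phi(\lambda p_\phi(s)):=\lambda$, and let $\gamma_\phi:=+\infty$ outside $C$.

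**Lemma 2.2.** *The functions $\gamma_\phi$ and $\frac12\gamma_\phi^2-\frac14\|\cdot\|^2$ are nonnegative, convex and lower semicontinuous.*

*Proof.* Let $M=\cot\phi$. At $y=r(\sin s,-\cos s)\in C$ we have $\gamma_\phi(y)=r\,\mathrm e^{Ms}\ge\|y\|$. Thus both functions are nonnegative and continuous on the closed set $C$.

In the interior of $C$, the Hessian of $\frac12\gamma_\phi^2=\frac12r^2\mathrm e^{2Ms}$ in the orthonormal polar frame is

$$
\mathrm e^{2Ms}\begin{pmatrix}1&M\\ M&1+2M^2\end{pmatrix}.
$$

Subtracting half the identity from the matrix in parentheses leaves a matrix with positive trace and determinant $1/4$. Since $\mathrm e^{2Ms}\ge1$, the function $\frac12\gamma_\phi^2-\frac14\|\cdot\|^2$ is convex in the interior of $C$, and on all of $C$ by continuity. In particular, $\{\gamma_\phi\le1\}$ is convex. As $\gamma_\phi$ is nonnegative and positively homogeneous, it is convex too. ∎

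## 3. Construction of the operator

From now on, $\ell^2$ has the standard basis $e_1,e_2,\dots$, and $x_n$ denotes the $n$th coordinate of $x$. We use the conventions $x_0:=0$ and $e_0:=0$. The positive part $x_+$ is taken coordinatewise. Let $P_n$ be the projection onto the first $n$ coordinates, with $P_0:=0$, and let $Q_n:=\mathcal I-P_{n-1}$.

Fix $\alpha,\varepsilon\in(0,1)$ and define

$$
\phi_n:=2^{-n-3}\varepsilon,\qquad \kappa_n:=\mathrm e^{-(\pi/2)\cot\phi_n},\qquad 
\delta_1:=\frac\alpha4,\qquad \delta_n:=2^{-n-4}\phi_n\kappa_{n-1}\delta_{n-1}\quad(n\ge2). \tag{3.1}
$$

All three sequences lie in $(0,1)$ and decrease to $0$. Let

$$
h_n(x):=\delta_nF_{\phi_n}(x_{n-1},x_n),\qquad n\ge1 .
$$

Our objective function is a smoothed version of $\max_nh_n^2$:

$$
f(x):=\sup\Big\{\sum_{n}\lambda_n\delta_n\big\langle p_{\phi_n}(s_n),(x_{n-1},x_n)\big\rangle-\frac12\sum_n\lambda_n^2-\frac12\Big(\sum_n\lambda_n\Big)^2\Big\}. \tag{3.2}
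$$

The supremum is over all summable sequences $\lambda_n\ge0$ and all $s_n\in[0,\pi/2]$. The last term in (3.2) ensures that only the largest of the numbers $h_n(x)$ contribute to the gradient.

We use two standard facts; see [2, Theorem 18.15].

- If $\Phi$ is proper and lower semicontinuous on a Hilbert space and $\Phi-\frac14\|\cdot\|^2$ is convex, then its conjugate $\Phi^*$ has a $2$-Lipschitz gradient. Moreover, $\nabla\Phi^*(w)$ is the unique maximizer of $\langle\cdot,w\rangle-\Phi$.
- If a convex function $f$ has an $L$-Lipschitz gradient, then $\mathcal I-\tau\nabla f$ is nonexpansive for $0\le\tau\le2/L$.

**Proposition 3.1.** *The function $f$ has the following properties.*

- *(i) It is convex and Fréchet differentiable, its gradient is $\alpha^2/4$-Lipschitz, and $0$ is its only minimizer. The operator*
$$T:=\mathcal I-\nabla f \tag{3.3}$$
*is $\alpha'$-averaged nonexpansive for every $\alpha'\in[\alpha^2/8,1)$, in particular for $\alpha'=\alpha$ and $\alpha'=1/2$. Moreover, $\operatorname{Fix}(T)=\{0\}$.*
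- *(ii) For each $x$, the supremum in (3.2) is attained with a unique sequence $\{\lambda_n\}$. Let $\Lambda:=\sum_n\lambda_n$, and call $n$ **active** at $x$ if $\lambda_n>0$. Only finitely many indices are active, and*
$$
\|\nabla f(x)\|\le\Lambda,\qquad h_j(x)\le2\Lambda\ \text{ for all }j,\qquad \Lambda<h_n(x)\ \text{ for active }n. \tag{3.4}
$$
- *(iii) For active $n$, the angle $s_n$ is the unique maximizer of $\langle p_{\phi_n}(\cdot),(x_{n-1},x_n)\rangle$. The gradient $\nabla f(x)$ is a linear combination, with positive coefficients, of the vectors*
$$
d_n:=(\sin s_n)\,e_{n-1}-(\cos s_n)\,e_n,\qquad n\text{ active at }x. \tag{3.5}
$$

*Proof.* Let $\mathcal Y$ be the Hilbert space of square-summable sequences in $\mathbb R^2$. Define $A:\ell^2\to\mathcal Y$ by $(Ax)_n:=\delta_n(x_{n-1},x_n)$, so that $\|A\|^2\le2\delta_1^2$. For $y\in\mathcal Y$, let

$$
\Phi(y):=\frac12\sum_n\gamma_{\phi_n}(y_n)^2+\frac12\Big(\sum_n\gamma_{\phi_n}(y_n)\Big)^2 .
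$$

By Lemma 2.2, $\Phi$ is proper and lower semicontinuous, and $\Phi-\frac14\|\cdot\|^2$ is convex. The substitution $y_n=\lambda_np_{\phi_n}(s_n)$ shows that $f=\Phi^*\circ A$. Hence $f$ is convex, and its gradient has Lipschitz constant at most $2\|A\|^2\le\alpha^2/4$. The identity $T=(1-\alpha')\mathcal I+\alpha'(\mathcal I-\nabla f/\alpha')$ gives the averagedness. Furthermore, the maximizing $y$ is unique and

$$
\nabla f(x)=A^*y=\sum_{n\text{ active}}\lambda_n\delta_n\,\mathrm e^{-s_n\cot\phi_n}\,d_n. \tag{3.6}
$$

Clearly $f(0)=0$. Taking $\lambda_n=h_n(x)/2$ for one index and zero for the others gives $f(x)\ge h_n(x)^2/4$. By Lemma 2.1(ii),

$$
h_j(x)\ge-\delta_jx_j,\qquad h_{j+1}(x)\ge\delta_{j+1}\kappa_{j+1}x_j\qquad(j\ge1). \tag{3.7}
$$

Thus some $h_n(x)$ is positive whenever $x\ne0$. This proves (i).

Now vary one pair $(\lambda_n,s_n)$ at the maximizer. If $\lambda_n>0$, then $s_n$ must maximize $\langle p_{\phi_n}(\cdot),(x_{n-1},x_n)\rangle$, and differentiation in $\lambda_n$ gives $h_n(x)=\lambda_n+\Lambda$. If $\lambda_n=0$, the right derivative in $\lambda_n$ is nonpositive for every choice of $s_n$, so $h_n(x)\le\Lambda$. These relations give the last two inequalities in (3.4), and (3.6) gives the first.

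If some index is active, then $\Lambda>0$. Since $h_n(x)\le\delta_n\|x\|\to0$, only finitely many indices are active. This proves (ii). Item (iii) follows from (3.6) and Lemma 2.1(iii). ∎

The weights $\delta_n$ decrease so quickly that an index can be active only when the earlier coordinates carry almost no positive mass.

**Lemma 3.2.** *Let $n\ge2$ be active at $x$, and let $\rho:=F_{\phi_n}(x_{n-1},x_n)$. Then $\rho>0$ and*

$$
\|(P_{n-2}x)_+\|\le\frac{\phi_n\rho}{16},\qquad 2^n\|\nabla f(x)\|\le\frac{\phi_n\rho}{16}.
$$

*Proof.* By (3.4), $0<\Lambda<\delta_n\rho$. For $1\le j\le n-2$, (3.7) and (3.4) yield

$$
(x_j)_+\le\frac{2\Lambda}{\delta_{j+1}\kappa_{j+1}}\le\frac{2\delta_n\rho}{\delta_{n-1}\kappa_{n-1}}=2^{-n-3}\phi_n\rho .
$$

Summing over $j$ and using $n\le2^{n-1}$ gives the first inequality. The second follows from $\|\nabla f(x)\|\le\Lambda<\delta_n\rho\le2^{-n-4}\phi_n\rho$. ∎

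## 4. Lower bound analysis

Throughout this section, $T$ is the operator (3.3). We first define the functions that the iterations cannot decrease. They depend on a parameter $\nu\in\{1,2\}$. We use $\nu=1$ for (1.4) and $\nu=2$ for (1.5).

Set $W_0(x):=0$ and $g_0(x):=0\in\ell^2$. For $n\ge1$, define recursively

$$
W_n(x):=G_{\nu\phi_n}\big(W_{n-1}(x),x_n\big),\qquad 
\sigma_n(x):=s_{\nu\phi_n}\big(W_{n-1}(x),x_n\big),
$$

$$
g_n(x):=u_n\,g_{n-1}(x)+v_n\,e_n,\qquad\text{where }(u_n,v_n):=q_{\nu\phi_n}(\sigma_n(x)). \tag{4.1}
$$

This is well defined because $\nu\phi_n<\pi/4$ and, by Lemma 2.1(iv), $W_n\ge0$. The next lemma shows in particular that $W_n$ is convex and that $g_n(x)$ is a subgradient at $x$.

**Lemma 4.1.** *For $\nu\in\{1,2\}$, $x,x'\in\ell^2$ and $n\ge0$, the following hold.*

- *(i) $(1-\varepsilon)\|(P_nx)_+\|\le W_n(x)\le\|(P_nx)_+\|$.*
- *(ii) $\langle g_n(x),x\rangle=W_n(x)$ and $\langle g_n(x),x'\rangle\le W_n(x')$.*
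- *(iii) The coordinates of $g_n(x)$ are nonnegative. For $N\ge n$, the vector $P_ng_N(x)$ is a nonnegative multiple of $g_n(x)$.*
- *(iv) If $n\ge2$, $x_{n-1}>0$ and $W_{n-2}(x)\le\phi_nx_{n-1}$, then $g_n(x)$ is a positive multiple of $(\cos\sigma)\,e_{n-1}+(\sin\sigma)\,e_n$, where $\sigma=s_{\nu\phi_n}(x_{n-1},x_n)$.*

*Proof.* Lemma 2.1(iv) and induction give

$$
\exp\Big(-\frac\pi2\sum_{j\le n}\tan(\nu\phi_j)\Big)\|(P_nx)_+\|\le W_n(x)\le\|(P_nx)_+\|.
$$

Since $\tan(\nu\phi_j)\le4\phi_j$ and $\sum_j\phi_j=\varepsilon/8$, the exponential factor is at least $\mathrm e^{-\varepsilon}\ge1-\varepsilon$. This proves (i).

For (ii), we use $u_n\ge0$ and induction to get

$$
\langle g_n(x),x'\rangle\le u_nW_{n-1}(x')+v_nx'_n\le W_n(x').
$$

When $x'=x$, the first inequality is an equality by induction, and the second is an equality by Lemma 2.1(i). Item (iii) is immediate from (4.1).

Under the hypotheses of (iv),

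$$
\arg\big(W_{n-2}(x),x_{n-1}\big)\ge\frac\pi2-\arctan\phi_n\ge\frac\pi2-\nu\phi_{n-1}.
$$

Hence $\sigma_{n-1}(x)=\pi/2$ and $(u_{n-1},v_{n-1})=(0,1)$. It follows that $g_{n-1}(x)=e_{n-1}$ and $W_{n-1}(x)=x_{n-1}$. Substituting these into (4.1) proves (iv). ∎

We now prove the orthogonality relation on which the example rests.

**Proposition 4.2.** *Let $\nu=1$ and $x\in\ell^2$. If $N$ is at least as large as every index active at $x$, then $\langle g_N(x),\nabla f(x)\rangle=0$.*

*Proof.* By Proposition 3.1(iii) and Lemma 4.1(iii), it suffices to show that $\langle g_n(x),d_n\rangle=0$ for each active $n$. Let $\rho:=F_{\phi_n}(x_{n-1},x_n)>0$.

Suppose first that $x_{n-1}\ge\rho/2$. Then $n\ge2$. Lemmas 4.1(i) and 3.2 give

$$
W_{n-2}(x)\le\phi_n\rho/16\le\phi_nx_{n-1}.
$$

Hence Lemma 4.1(iv) applies. Its angle $\sigma$ equals $s_n$ by Lemma 2.1(i). Thus $g_n(x)$ is a multiple of $(\cos s_n)e_{n-1}+(\sin s_n)e_n$, which is orthogonal to $d_n$.

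Suppose next that $x_{n-1}<\rho/2$. Lemma 2.1(iii) gives $s_n=0$ and $x_n=-\rho$, so $d_n=-e_n$. We claim that $W_{n-1}(x)\le\rho$. This is trivial for $n=1$. For $n\ge2$, Lemmas 4.1(i) and 3.2 give

$$
W_{n-1}(x)\le\|(P_{n-2}x)_+\|+(x_{n-1})_+\le\frac{\rho}{16}+\frac\rho2\le\rho .
$$

Therefore $\arg(W_{n-1}(x),x_n)\le-\pi/4<-\phi_n$, and so $\sigma_n(x)=0$. The $n$th coordinate of $g_n(x)$ is then zero, and again $\langle g_n(x),d_n\rangle=0$. ∎

**Theorem 4.3.** *Let $T$ be given by (3.3). Let $\{x^k\}$ be generated by (1.4) from any $x^0\in\ell^2$, with any $\theta_k\in\mathbb R$ and any $\beta_{k,l}\ge0$. Then*

$$
\|x^k\|\ge\|x^k_+\|\ge(1-\varepsilon)\|x^0_+\|\qquad\text{for all }k\ge0.
$$

*Proof.* Take $\nu=1$. Fix $K\ge1$, and let $N$ exceed every index active at one of $x^0,\dots,x^{K-1}$. We prove by induction that

$$
W_N(x^0)\le W_N(x^1)\le\dots\le W_N(x^K).
$$

Suppose these inequalities hold up to $x^k$, where $k<K$, and let $g:=g_N(x^k)$. By Lemma 4.1(ii),

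$$
\langle g,x^k-x^l\rangle\ge W_N(x^k)-W_N(x^l)\ge0\qquad(l<k).
$$

Since $T_{\theta_k}x^k=x^k-(1+\theta_k)\nabla f(x^k)$, Proposition 4.2 gives

$$
W_N(x^{k+1})\ge\langle g,x^{k+1}\rangle=W_N(x^k)+\sum_{l<k}\beta_{k,l}\langle g,x^k-x^l\rangle\ge W_N(x^k).
$$

This completes the induction. Lemma 4.1(i) now yields $\|x^K_+\|\ge(1-\varepsilon)\|(P_Nx^0)_+\|$. Letting $N\to\infty$ finishes the proof. ∎

The scheme (1.5) also uses gradients at points other than $x^k$, and exact orthogonality fails for those. Doubling the angles $\phi_n$ replaces it by an inequality that survives a change of base point.

**Proposition 4.4.** *Let $\nu=2$ and $j\ge1$. Let $x,y\in\ell^2$ satisfy $\|x-y\|\le2^{j+1}\|\nabla f(y)\|$. If $N$ is at least as large as every index active at $y$, then*

$$
\langle g_N(Q_jx),\,Q_j\nabla f(y)\rangle\le0 .
$$

*Proof.* Let $n$ be active at $y$, with $s_n$ and $d_n$ as in Proposition 3.1(iii) for the point $y$. It suffices to prove that $\langle g_N(Q_jx),Q_jd_n\rangle\le0$. If $n\le j$ or $s_n=0$, then $Q_jd_n$ has no positive coordinate, and the claim follows from Lemma 4.1(iii).

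Now let $n\ge j+1$ and $s_n>0$. Then $Q_j$ leaves coordinates $n-1$ and $n$ unchanged. Put $a:=y_{n-1}$. By Lemma 2.1(iii), $0<F_{\phi_n}(y_{n-1},y_n)\le2a$. Lemma 3.2 therefore gives

$$
\|(P_{n-2}y)_+\|\le\frac{\phi_na}8,\qquad \|x-y\|\le2^n\|\nabla f(y)\|\le\frac{\phi_na}8. \tag{4.2}
$$

Consequently $x_{n-1}\ge a/2>0$ and

$$
W_{n-2}(Q_jx)\le\|(P_{n-2}x)_+\|\le\frac{\phi_na}4\le\phi_nx_{n-1}.
$$

Let $z:=(y_{n-1},y_n)$ and $z':=(x_{n-1},x_n)$. By Lemma 4.1(iv), $\langle g_n(Q_jx),d_n\rangle$ is a positive multiple of $\sin(s_n-\sigma)$, where

$$
s_n=s_{\phi_n}(z),\qquad \sigma=s_{2\phi_n}(z').
$$

Both $z$ and $z'$ lie in the open right half-plane, and $\|z'-z\|\le\phi_n\|z\|/8$ by (4.2). Their polar angles thus differ by at most $\arcsin(\phi_n/8)\le\phi_n$. Hence $\arg z'+2\phi_n\ge\arg z+\phi_n$, and (2.1) gives $\sigma\ge s_n$. Therefore $\langle g_n(Q_jx),d_n\rangle\le0$. By Lemma 4.1(iii), the same holds with $g_N$ in place of $g_n$. ∎

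**Theorem 4.5.** *Let $T$ be given by (3.3), and let $m\ge2$. Let $\{x^k\}$ be generated by (1.5) from any $x^0\in\ell^2$, with any $\omega_{k,i}\ge0$ and any $\beta_{k,l}\ge0$. Then*

$$
\|x^k\|\ge(1-\varepsilon)\|(Q_{m-1}x^0)_+\|\qquad\text{for all }k\ge0.
$$

*For $m=2$, the right-hand side equals $(1-\varepsilon)\|x^0_+\|$.*

*Proof.* The gradient of $f$ is $\frac12$-Lipschitz, and $\|Tx-x\|=\|\nabla f(x)\|$. Thus $\|\nabla f(x)\|\le2\|\nabla f(Tx)\|$ for every $x$. For $0\le i\le m-1$, it follows that

$$
\|x-T^ix\|\le\sum_{r=0}^{i-1}\|\nabla f(T^rx)\|\le\sum_{r=0}^{i-1}2^{i-r}\|\nabla f(T^ix)\|\le2^m\|\nabla f(T^ix)\|. \tag{4.3}
$$

Take $\nu=2$ and $Q:=Q_{m-1}$. Fix $K\ge1$, and let $N$ exceed every index active at one of the points $T^ix^k$ with $i<m$ and $k<K$. We show by induction that $W_N(Qx^k)$ is nondecreasing for $k\le K$.

Suppose this holds up to some $k<K$, and let $g:=g_N(Qx^k)$. By (4.3), Proposition 4.4 applies with $j=m-1$, $x=x^k$ and $y=T^ix^k$. It gives

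$$
\langle g,Q(T^{i+1}x^k-T^ix^k)\rangle=-\langle g,Q\nabla f(T^ix^k)\rangle\ge0\qquad(0\le i<m).
$$

Lemma 4.1(ii) and the induction hypothesis also give $\langle g,Q(x^k-x^l)\rangle\ge0$ for $l<k$. All coefficients in (1.5) are nonnegative, so

$$
W_N(Qx^{k+1})\ge\langle g,Qx^{k+1}\rangle\ge\langle g,Qx^k\rangle=W_N(Qx^k).
$$

By Lemma 4.1(i), we obtain $\|x^K\|\ge(1-\varepsilon)\|(P_NQx^0)_+\|$. It remains to let $N\to\infty$. ∎

For every $j$, the set $\{x:(Q_jx)_+\ne0\}$ is open. It is also dense, since a sufficiently late coordinate of any $x\in\ell^2$ can be made positive by an arbitrarily small change. Each theorem therefore gives a positive lower bound on an open dense set of starting points. A starting point with infinitely many positive coordinates works for all $m$ at once.

The example extends to any infinite-dimensional real Hilbert space. Write the space as $\ell^2\oplus\mathcal H'$ and use the function $f(x)+\frac{\alpha^2}8\|x'\|^2$. The $\ell^2$-component of a sequence (1.4) or (1.5) is then a sequence of the same form for (3.3).

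## 5. Applications and the role of the assumptions

In this section, we apply the two theorems to specific algorithms and then examine their hypotheses.

### 5.1. The Two-step KM Algorithm

**Corollary 5.1.** *Let $T$ be given by (3.3), and let $x^0_+\ne0$. Let $\{x^k\}$ be generated by one of the following schemes:*

- *(i) TKMA (1.3), with $t\in(0,1)$;*
- *(ii) the update in (1.3) with $\theta_k$ replaced by the exact momentum (1.2), with $t\in(0,1]$.*

*Then $\{x^k\}$ converges weakly to the unique fixed point $0$, but $\|x^k\|\ge(1-\varepsilon)\|x^0_+\|$ for all $k$.*

*Proof.* The update can be written as

$$
x^{k+1}=x^k+(1+t\theta_k)(Tx^k-x^k)+(1-t)(T^2x^k-Tx^k). \tag{5.1}
$$

In case (i), nonexpansiveness gives $|\theta_k|\le1$. In case (ii), we use the fact that $T$ is $\frac12$-averaged and fixes $0$, so that

$$
\|Tx\|^2\le\|x\|^2-\|Tx-x\|^2. \tag{5.2}
$$

This is equivalent to $\langle Tx-x,Tx\rangle\le0$, and hence $\theta_k^*\ge0$. In both cases the weights in (5.1) are nonnegative, and Theorem 4.5 gives the lower bound. Inductively, the bound also shows that $x^k\ne0$, so the momentum is always defined.

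Weak convergence in case (i) is [10, Theorem 4.4] for $\frac12$-averaged operators. In case (ii), we have $\|T^2x^k\|\le\|Tx^k\|$ and $\|T_{\theta_k^*}x^k\|\le\|Tx^k\|$. Thus $\|x^{k+1}\|\le\|Tx^k\|$. By (5.2), the sequence is bounded and $Tx^k-x^k\to0$. Every weak cluster point of such a sequence is a fixed point [2, Corollary 4.28], and therefore equals $0$. ∎

By (5.1), the lower bound persists for any rule that selects $t_k\le1$ and $\theta_k$ with $1+t_k\theta_k\ge0$. If $x^0$ has nonnegative coordinates, no such rule ever brings the distance to the solution below $1-\varepsilon$ times its initial value. This does not affect the finite-dimensional applications in [10], where weak and strong convergence coincide.

### 5.2. Gradient and inertial methods

**Corollary 5.2.** *Let $f$ be given by (3.2). Let $\tau_k\in\mathbb R$ and $\beta_k\ge0$ be arbitrary, and set $x^{-1}:=x^0$. Then $\|x^k\|\ge(1-\varepsilon)\|x^0_+\|$ for all $k$, both for the heavy-ball iteration*

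$$
x^{k+1}=x^k-\tau_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})
$$

*and for the Nesterov iteration*

$$
y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=y^k-\tau_k\nabla f(y^k).
$$

*Proof.* The first iteration is (1.4) with $\theta_k=\tau_k-1$. For the second, the interleaved sequence $x^0=y^0,x^1,y^1,x^2,\dots$ is of the form (1.4), with $\theta=-1$ in the extrapolation steps. Theorem 4.3 applies to both. ∎

The case $\beta_k=0$ includes gradient descent with exact line search, Polyak steps, Barzilai–Borwein steps and long-step schedules. A single function $f$ serves for all of them.

### 5.3. The role of the assumptions

The condition $\beta_{k,l}\ge0$ cannot be removed. Halpern's iteration

$$
x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k
$$

has the form (1.4), and also the form (1.5), except for the one negative coefficient $\beta_{k,0}=-1/(k+2)$. It converges strongly to a fixed point for every nonexpansive operator on a Hilbert space that has one [12].

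The boundedness of the number of increments cannot be removed either.

**Proposition 5.3.** *Let $T$ be any averaged nonexpansive operator on $\mathcal H$ with $\operatorname{Fix}(T)\ne\varnothing$. Let $x^0\in\mathcal H$, and let $\{m_k\}$ be an unbounded sequence of positive integers. Then there are weights $\omega_{k,i}\in[0,1]$, depending on $T$ and $x^0$, such that (1.5) with $m=m_k$ and $\beta_{k,l}=0$ converges strongly to a fixed point.*

*Proof.* A convex combination $\sum_{i=0}^{m}c_iT^ix$ equals $x+\sum_{i=0}^{m-1}\omega_i(T^{i+1}x-T^ix)$ with $\omega_i=\sum_{r>i}c_r\in[0,1]$. We use only steps of this kind. They do not increase the distance to any fixed point.

We proceed in rounds $j=1,2,\dots$. Let $x$ be the iterate at the start of round $j$. The sequence $\{T^ix\}$ converges weakly to some $\hat x^j\in\operatorname{Fix}(T)$. By Mazur's lemma, for some $m$ a convex combination of $x,Tx,\dots,T^mx$ lies within $2^{-j}$ of $\hat x^j$. We use zero weights until $m_k\ge m$, and then move to this point.

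All later iterates stay within $2^{-j}$ of $\hat x^j$. Hence $\{x^k\}$ is a Cauchy sequence, and its limit belongs to the closed set $\operatorname{Fix}(T)$. ∎

Finally, Theorem 4.5 is false for our operator if the weights may have both signs.

**Proposition 5.4.** *For the operator (3.3), there are $\omega_0,\omega_1\in\mathbb R$ such that*

$$
e_1+\omega_0(Te_1-e_1)+\omega_1(T^2e_1-Te_1)=0 .
$$

*Proof.* Consider $x=x_1e_1+x_2e_2$ with $0\le x_2<x_1$. Then $h_n(x)=0$ for $n\notin\{2,3\}$. The index $3$ is not active, since Lemmas 3.2 and 2.1(ii) would otherwise give $x_1\le x_2$. As $\nabla f(x)\ne0$, it is a positive multiple of $(\sin s)e_1-(\cos s)e_2$, where $s=\arg(x_1,x_2)+\phi_2<\pi/2$.

This applies to $x=e_1$. Since $\|\nabla f(e_1)\|\le1/4$, it also applies to $x=Te_1$, whose second coordinate is positive. The two angles differ, so the two increments span the plane of $e_1$ and $e_2$. That plane contains $-e_1$. ∎

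## 6. Conclusion

We constructed a smooth convex problem on which no choice of real momentum step-sizes makes the KM iteration converge strongly to the solution, for an open dense set of starting points. The same problem withstands nonnegative inertial terms and any bounded number of nonnegatively weighted Picard increments. Thus the weak convergence of TKMA cannot be strengthened to strong convergence, even with the exact distance-minimizing momentum. It remains open whether some averaged operator also withstands two-step schemes with weights of both signs.
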